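\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\VAR}{\mathit{VAR}}
\newcommand{\KTM}{\boldsymbol{K_{TM}}}
\newcommand{\ax}[1]{\textup{\textbf{#1}}}
\newcommand{\UI}{\boldsymbol{\forall}}

\begin{document}

\title{One Axiom and One Recursion: Completeness of Two-Sorted Term-Modal Logic with Term Instantiation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Achen's Canonical Class Theorem asserts that every normal two-sorted term-modal logic is strongly complete with respect to its canonical models. The language is countable, the domain is constant, variables are rigid and other terms are not. As follows from an observation of Sawasaki, the assertion is false in this generality. We give a short proof of it for every logic for which it is true. These are exactly the normal logics containing one valid schema of term instantiation. In a language without constants and function symbols, that means all normal logics. The proof builds every world by the same recursion and never enlarges the language. With the schema added, the term-modal versions of $\boldsymbol{K}$, $\boldsymbol{K4}$, $\boldsymbol{S4}$ and $\boldsymbol{S5}$ are sound and strongly complete for their frames.
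\end{abstract}

\tableofcontents

\section{Introduction}

If everybody knows that it is raining, then the author of the \emph{Meditations} knows it, whoever he may be. In term-modal logic, where knowledge operators are indexed by terms, this is the valid step from $\forall zK_z\phi$ to $K_a\phi$, for a sentence $\phi$. Other steps of the same shape fail. The formula $\forall z\exists xK_z(x=z)$ is valid, but $\exists xK_a(x=a)$ is not: it says, in the sense of Hintikka \cite{Hin}, that $a$ knows who $a$ is. The difference is that the second step puts the name inside the \emph{body} of an operator, where it is evaluated at other worlds.

Achen \cite{Ach} excludes the second step by allowing quantifiers to be instantiated by variables only. His main result, the Canonical Class Theorem, states that every normal logic based on his axioms is strongly complete with respect to its canonical models. A version of it appears in \cite{LAR}. But the restriction also excludes harmless steps. Sawasaki \cite{Saw} showed that the valid formula $x=c\to(P(x)\to P(c))$ is unprovable in the system of \cite{LAR}, and left the formulation of a complete system for future work. Achen's system has the same defect (Section \ref{sec:revisited}), so \emph{the theorem as printed is false}.

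We prove all of it that is true. Let \ax{TI} be the schema $\forall z\phi\to\phi(t/z)$, where $t$ is any term of the sort of $z$, and no free occurrence of $z$ in $\phi$ lies in the body of a modal operator. For countable languages, and with the side conditions of \cite{Ach} read as in Sections \ref{sec:sem} and \ref{sec:ax}, Theorem \ref{thm:main} says:
\begin{quote}
A normal logic containing \ax{TI} is sound and strongly complete with respect to its canonical models. Any other normal logic is incomplete with respect to every class of models.
\end{quote}
The schema has close relatives. Fagin, Halpern, Moses and Vardi \cite{FHMV} allow instantiation by arbitrary terms in formulas without modal operators; as noted in \cite{Saw}, they omit the completeness proof. Here that version is too weak, since indices must be instantiated as well. Wang and Seligman \cite{WS} have an axiom for replacing equal terms in an index, in a quantifier-free logic with assignments.

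\subsection{An Outline of the Proof of Completeness}

The argument of \cite{Ach}, which follows Hughes and Cresswell \cite{HC}, extends sets of formulas in three different ways: in Lindenbaum's Lemma, in a Saturation Lemma over a larger language, and in a long Existence Proposition. We need one recursion with one kind of step (Lemma \ref{lem:ext}). It applies to any theory that contains a universal formula whenever it contains all its instances. It yields both the first world and all successors, and maximality comes without further work.

The elements of the domain are variables, and at each world every term has one of them as its value (Lemma \ref{lem:val}). Hence nothing has to be checked for independence of representatives, and a valuation is itself a substitution. We prove the Truth Lemma for all substitutions at once. The completeness proof then needs no semantic Principle of Replacement, no Uniformity Proposition and no return from a larger language.

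The tools are not new. The closure property, and its transfer to successors by the Barcan Formula, go back to Thomason \cite{Tho}; see also \cite{Gar}. Tanaka and Ono \cite{TO} give an algebraic form based on the Rasiowa--Sikorski lemma \cite{RS}. These are the shortest treatments I know for ordinary quantified modal logic, and Lemmas \ref{lem:pre} and \ref{lem:ext} condense them, using neither an algebra nor a separate step for deciding formulas. Renumbering variables, choosing representatives and reading valuations as substitutions are familiar from classical Henkin proofs. What this paper adds is the exact condition for completeness, and the combination of these devices into a short proof covering equality, function symbols and non-rigid indices. No result of the cited works is assumed.

\section{The Language and Its Syntax}

\begin{defn}[Language]
There are two sorts, $agt$ and $obj$. For each sort $\sigma$ there are variables $x^\sigma_0,x^\sigma_1,\dots$, which together form the set $\VAR$. There are countable, possibly empty, sets of sorted constants, function symbols and relation symbols. Terms are built as usual, respecting sorts. The formulas are
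\[
\phi::=t_1=t_2\mid P(t_1,\dots,t_k)\mid\neg\phi\mid\phi\to\phi\mid\forall x\phi\mid K_t\phi .
\]
The arguments of $P$ have the sorts prescribed for it, the two sides of an equation have any sorts, and the \emph{index} $t$ of $K_t\phi$ has sort $agt$. We call $\phi$ the \emph{body} of $K_t\phi$. The free variables of $K_t\phi$ are those of its index and those of its body.
\end{defn}

Other connectives and $\exists$ are abbreviations, and $\bot$ is the negation of a fixed tautologous sentence. We identify formulas that differ only in the names of bound variables. By $\phi(t/z)$ we mean the result of putting $t$ for the free occurrences of $z$, avoiding capture; the notation presupposes that $t$ and $z$ have the same sort. The \emph{instances} of $\forall x\phi$ are the formulas $\phi(y/x)$ with $y$ a \emph{variable}.

\begin{defn}[Substitution]
A \emph{substitution} is a sort-preserving map $s:\VAR\to\VAR$. We write $t^s$ and $\phi^s$ for the result of applying it simultaneously to all free variables, avoiding capture. The map $s[x\mapsto y]$ sends $x$ to $y$ and otherwise agrees with $s$.
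\end{defn}

Thus $(K_t\phi)^s$ is $K_{t^s}\phi^s$, and the instances of $(\forall x\phi)^s$ are the formulas $\phi^{s[x\mapsto y]}$.

\begin{defn}[Exposed Variable]
A variable is \emph{exposed} in $\phi$ if none of its free occurrences in $\phi$ lies in the body of a modal operator.
\end{defn}

Every variable is exposed in an atomic formula, and $z$ is exposed in $K_z\psi$ if it is not free in $\psi$.

\section{Semantics}\label{sec:sem}

Fix a number $n\geq1$ of agents.

\begin{defn}[Frame and Model]
A \emph{frame} is a triple $\langle\W,\R,D\rangle$. Here $\W$ is a non-empty set, $D$ is the disjoint union of an $n$-element set $D_{agt}$ and a non-empty set $D_{obj}$, and $\R(d)\subseteq\W\times\W$ for each $d\in D_{agt}$. A \emph{model} adds an interpretation $\I$. At each $w\in\W$ it assigns an element $\I(c,w)$ to each constant, a total function $\I(f,w)$ to each function symbol, and a relation $\I(P,w)$ to each relation symbol, all of the appropriate sorts.
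\end{defn}

A \emph{valuation} is any sort-preserving map $v:\VAR\to D$.\footnote{As in \cite{LAR}, we drop the parenthetical requirement in \cite{Ach} that valuations be surjective. It would make the consistent set $\{x\neq c\mid x\in\VAR\}$, for an object constant $c$, unsatisfiable.} Terms are evaluated by $x^{w,v}=v(x)$, $c^{w,v}=\I(c,w)$ and
\[
f(t_1,\dots,t_k)^{w,v}=\I(f,w)(t_1^{w,v},\dots,t_k^{w,v}).
\]

\begin{defn}[Truth]
The connectives are classical, and
\begin{align*}
\M,w&\models_v t_1=t_2&&\text{iff }t_1^{w,v}=t_2^{w,v},\\
\M,w&\models_v P(t_1,\dots,t_k)&&\text{iff }(t_1^{w,v},\dots,t_k^{w,v})\in\I(P,w),\\
\M,w&\models_v\forall x\phi&&\text{iff }\M,w\models_{v[x\mapsto d]}\phi\text{ for all $d$ of the sort of $x$},\\
\M,w&\models_v K_t\phi&&\text{iff }\M,u\models_v\phi\text{ whenever }(w,u)\in\R(t^{w,v}).
\end{align*}
\end{defn}

\begin{defn}[Validity and Consequence]
A formula is \emph{valid} in a model if it is true at all worlds under all valuations. For a class $S$ of models, $\Gamma\models_S\phi$ means that in every model from $S$, every world and valuation satisfying $\Gamma$ satisfy $\phi$. A class of frames stands for the class of models based on them.
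\end{defn}

\section{The Axiomatic System}\label{sec:ax}

\subsection{Axiom Schemas}

The axioms of \cite{Ach} are the propositional tautologies and the following.\footnote{We read two side conditions as in \cite{LAR,Saw}: in $\UI$, the variable $y$ is any variable of the right sort, and in \ax{BF}, the variable $x$ must not occur in $t$. The instances of propositional modal validities, also listed in \cite{Ach}, follow from \ax{K} and the rules.}
\[
\begin{array}{ll}
\UI&\forall x\phi\to\phi(y/x)\\
\ax{Id}&t=t\\
\ax{MSD}&x\neq y,\quad\text{for $x,y$ of different sorts}\\
\ax{PS}&x=y\to(\phi(x/z)\to\phi(y/z))\\
\boldsymbol{\exists}\ax{Id}&c=c\to\exists x(x=c),\quad\text{for $x$ of the sort of $c$}\\
\ax{N}&\exists x_1\dots\exists x_n\big(\bigwedge_{i<j}x_i\neq x_j\wedge\forall y\bigvee_i y=x_i\big)\\
\ax{K}&K_t(\phi\to\psi)\to(K_t\phi\to K_t\psi)\\
\ax{BF}&\forall xK_t\phi\to K_t\forall x\phi,\quad\text{for $x$ not in $t$}\\
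\ax{KNI}&x\neq y\to K_t(x\neq y)
\end{array}
\]
Throughout, $x,y,z$ are variables; those in \ax{N} are distinct and of sort $agt$. The schema of \emph{Term Instantiation}, which is not among these axioms, is
\[
\forall z\phi\to\phi(t/z),\quad\text{for $z$ exposed in $\phi$}.\tag{\ax{TI}}
\]

\subsection{Inference Rules}

The rule \ax{MP} gives $\psi$ from $\phi$ and $\phi\to\psi$. The rule \ax{KG} gives $K_t\phi$ from $\phi$. The rule \ax{Gen} gives $\phi\to\forall x\psi$ from $\phi\to\psi$, if $x$ is not free in $\phi$.

\begin{defn}[Normality and Deducibility]
A \emph{normal logic} is a set $\Lambda$ of formulas that contains the axioms of \cite{Ach} and is closed under the three rules. The least one is $\KTM$. We write $\Gamma\vdash_\Lambda\phi$ if $(\gamma\to\phi)\in\Lambda$ for some finite conjunction $\gamma$ of members of $\Gamma$, the empty conjunction being $\neg\bot$. The set $\Gamma$ is \emph{consistent} if $\Gamma\nvdash_\Lambda\bot$.
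\end{defn}

Identifying alphabetic variants loses nothing. In a normal logic, $\UI$ and \ax{Gen} give $\forall x\phi\leftrightarrow\forall y\,\phi(y/x)$ for fresh $y$. Together with \ax{K} and \ax{KG}, they also allow provable equivalents to be exchanged in any context.

\section{Four Derived Principles}

\begin{lem}[Derived Principles]\label{lem:der}
Let $\Lambda$ be normal.
\begin{enumerate}
\item[(a)] If $\phi\in\Lambda$, then $\forall x\phi\in\Lambda$, and $\phi^s\in\Lambda$ for every substitution $s$.
\item[(b)] If $x$ is not free in $\delta$, then $\Lambda$ contains $\forall x(\delta\to\phi)\to(\delta\to\forall x\phi)$.
\item[(c)] $\Lambda$ contains $x=y\to K_t(x=y)$.
\item[(d)] If $\Lambda$ contains \ax{TI} and $z$ is exposed in $\phi$, then $\Lambda$ contains
\[
y=t\to\big(\phi(y/z)\leftrightarrow\phi(t/z)\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) For the first claim apply \ax{Gen} to $\neg\bot\to\phi$. For the second, quantify all free variables of $\phi$, give them fresh names, and instantiate them one by one using $\UI$.

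(b) By $\UI$ we have $(\forall x(\delta\to\phi)\wedge\delta)\to\phi$. Apply \ax{Gen}.

(c) If the sorts differ, use \ax{MSD}. Otherwise \ax{PS} gives $x=y\to(K_t(x=x)\to K_t(x=y))$, and $K_t(x=x)$ follows from \ax{Id} and \ax{KG}.

(d) Renaming $z$ if necessary, assume that it is not $y$. Then \ax{PS}, for $\phi$ and for $\neg\phi$, gives $y=z\to(\phi(y/z)\leftrightarrow\phi)$. In this formula $z$ is exposed. Quantify it by (a) and instantiate it with $t$ by \ax{TI}.
\end{proof}

\section{Soundness}

A logic $\Lambda$ is \emph{sound} with respect to $S$ if $\Gamma\vdash_\Lambda\phi$ always implies $\Gamma\models_S\phi$. For this it suffices that $\Lambda$ be valid in every model from $S$.

\begin{prop}[Soundness]\label{prop:sound}
In every model the axioms and \ax{TI} are valid, and the rules preserve validity.
\end{prop}

\begin{proof}
If $t$ is a variable or $z$ is exposed in $\phi$, then
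\begin{equation}\label{eq:sub}
\M,w\models_v\phi(t/z)\quad\text{iff}\quad\M,w\models_{v[z\mapsto t^{w,v}]}\phi .
\end{equation}
We show this by induction on $\phi$, with bound variables chosen outside $t$ and different from $z$. Every term $r$ satisfies $r(t/z)^{w,v}=r^{w,v[z\mapsto t^{w,v}]}$, which settles the atoms. The connectives and quantifiers are immediate. For $K_r\psi$, the same equation shows that both sides of \eqref{eq:sub} concern the same accessible worlds. If $t$ is a variable, it has the same value at these worlds as at $w$, and the induction hypothesis applies. Otherwise $z$ is not free in $\psi$, so neither the substitution nor the change of valuation affects $\psi$.

Now $\UI$, \ax{PS} and \ax{TI} follow from \eqref{eq:sub}. The axiom \ax{BF} holds because the domain is constant and the value of $t$ does not depend on $x$. The axiom \ax{KNI} holds because valuations do not depend on the world. The other axioms and the rules are immediate from the definitions.
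\end{proof}

\section{Completeness}

A logic $\Lambda$ is \emph{strongly complete} with respect to $S$ if $\Gamma\models_S\phi$ always implies $\Gamma\vdash_\Lambda\phi$. It is \emph{weakly complete} if this holds for empty $\Gamma$. Until Theorem \ref{thm:main}, fix a normal logic $\Lambda$ containing \ax{TI}.

\subsection{The Worlds}

\begin{defn}[Theories and Worlds]
A \emph{theory} is a set $T\supseteq\Lambda$ of formulas closed under \ax{MP}. It is \emph{$\omega$-closed} if it contains $\forall x\phi$ whenever it contains all instances of $\forall x\phi$. A \emph{$\Lambda$-world} is an $\omega$-closed theory containing exactly one of $\phi$ and $\neg\phi$, for each $\phi$.
\end{defn}

A theory is closed under $\vdash_\Lambda$, so it is consistent iff it omits $\bot$. Membership in a $\Lambda$-world obeys the truth tables, and a universal formula belongs to a $\Lambda$-world iff all its instances do.

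For a formula $\delta$ and an agent variable $x$, put
\[
T+\delta=\{\phi\mid(\delta\to\phi)\in T\},\qquad K_x^{-1}T=\{\phi\mid K_x\phi\in T\}.
\]

\begin{lem}[Preimage]\label{lem:pre}
If $T$ is an $\omega$-closed theory, so are $T+\delta$ and $K_x^{-1}T$.
\end{lem}

\begin{proof}
Let $\Box\phi$ stand for $\delta\to\phi$ in the first case and for $K_x\phi$ in the second. In both cases $\Lambda$ is closed under $\Box$ and contains $\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)$. Hence $\{\phi\mid\Box\phi\in T\}$ is a theory. Suppose it contains all instances of $\forall z\phi$, where $z$ is chosen not free in $\delta$, or different from $x$, respectively. Then $T$ contains all instances of $\forall z\Box\phi$, and hence this formula itself. By Lemma \ref{lem:der}(b) or \ax{BF}, respectively, $\Box\forall z\phi\in T$.
\end{proof}

\begin{lem}[Extension]\label{lem:ext}
If $T$ is an $\omega$-closed theory and $\psi\notin T$, then some $\Lambda$-world includes $T$ and omits $\psi$.
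\end{lem}

\begin{proof}
If a theory $U$ omits $\chi$, then by propositional logic $U+\neg\chi$ includes $U\cup\{\neg\chi\}$ and omits $\bot$. Enumerate the universal formulas as $\theta_0,\theta_1,\dots$ and put $T_0=T+\neg\psi$. If $T_k$ omits some instance $\chi$ of $\theta_k$, put $T_{k+1}=T_k+\neg\chi$ for one such $\chi$. Otherwise put $T_{k+1}=T_k$. By Lemma \ref{lem:pre} this is an increasing chain of consistent $\omega$-closed theories. In particular $\theta_k\in T_k$ in the second case.

The union $w$ is a consistent theory including $T\cup\{\neg\psi\}$. For each universal formula, it contains either that formula or the negation of an instance. Being consistent, $w$ is therefore $\omega$-closed. For $\forall x\phi$ with $x$ not free in $\phi$, the same alternative gives $\phi\in w$ or $\neg\phi\in w$.
\end{proof}

Let $e$ be the substitution $x^\sigma_i\mapsto x^\sigma_{2i}$, and write $\Omega^e=\{\phi^e\mid\phi\in\Omega\}$.

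\begin{lem}[Root]\label{lem:root}
If $\Omega$ is consistent, then some $\Lambda$-world includes $\Omega^e$.
\end{lem}

\begin{proof}
We apply Lemma \ref{lem:ext} to $\bot$ and the theory $T=\{\phi\mid\Omega^e\vdash_\Lambda\phi\}$. Below, $\gamma$ is a finite conjunction of members of $\Omega$.

If $\bot\in T$, then some $\gamma^e\to\bot$ is in $\Lambda$. By Lemma \ref{lem:der}(a), for the substitution $x^\sigma_i\mapsto x^\sigma_{\lfloor i/2\rfloor}$, so is $\gamma\to\bot$. This contradicts the consistency of $\Omega$.

Suppose $T$ contains all instances of $\forall x\phi$. Take an odd-numbered variable $y$ of the sort of $x$, not free in $\phi$. Some $\gamma^e\to\phi(y/x)$ is in $\Lambda$, and $y$ is not free in $\gamma^e$. By \ax{Gen}, $T$ contains $\forall y\,\phi(y/x)$, which is $\forall x\phi$. So $T$ is $\omega$-closed.
\end{proof}

\subsection{The Canonical Models}

Let $\Omega$ be consistent, and fix any $\Lambda$-world $w_\Omega\supseteq\Omega^e$. For $\Lambda$-worlds $w,u$ and an agent variable $x$, write $w\leadsto_x u$ if $K_x^{-1}w\subseteq u$. Let $\W$ consist of the $\Lambda$-worlds reachable from $w_\Omega$ in zero or more such steps.

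By Lemma \ref{lem:der}(c) and \ax{KNI}, each step preserves equations between variables and their negations. So the relation
\[
x\sim y\quad\text{iff}\quad(x=y)\in w
\]
is the same for all $w\in\W$. By \ax{MSD} it relates only variables of the same sort. It is reflexive by \ax{Id} and Euclidean by \ax{PS}, hence an equivalence relation. Let $D\subseteq\VAR$ contain one representative of each class.

\begin{lem}[Values]\label{lem:val}
For each $w\in\W$ and each term $t$ there is exactly one $d\in D$ of the sort of $t$ with $(d=t)\in w$. Call it $|t|_w$. If $z$ is exposed in $\phi$, then
\[
\phi(t/z)\in w\quad\text{iff}\quad\phi(|t|_w/z)\in w.
\]
\end{lem}

\begin{proof}
For $z$ not in $t$, \ax{TI} gives $\forall z(z\neq t)\to t\neq t$. So $w$ omits $\forall z(z\neq t)$, and hence one of its instances. Thus $(y=t)\in w$ for some $y$, and by \ax{PS} we may replace $y$ by its representative. If both $d=t$ and $d'=t$ are in $w$, then Lemma \ref{lem:der}(d), for the formula $d=z$ with $z$ fresh, gives $d\sim d'$. This proves uniqueness. The last claim is Lemma \ref{lem:der}(d) again.
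\end{proof}

\begin{defn}[Canonical Model and Canonical Class]
The model $\M^\Lambda_\Omega$ has the worlds $\W$ and the domain $D$, sorted as the variables are. For $d,d_1,\dots,d_k\in D$ of the appropriate sorts,
\begin{align*}
\R(d)&=\{(w,u)\in\W\times\W\mid w\leadsto_d u\},\\
\I(c,w)&=|c|_w,\\
\I(f,w)(d_1,\dots,d_k)&=|f(d_1,\dots,d_k)|_w,\\
\I(P,w)&=\{(d_1,\dots,d_k)\mid P(d_1,\dots,d_k)\in w\}.
\end{align*}
The \emph{canonical class} $M^\Lambda$ consists of the $\M^\Lambda_\Omega$ for all consistent $\Omega$.
\end{defn}

This is the canonical model of \cite{Ach} in different notation.\footnote{The $\Lambda$-worlds are the maximal consistent sets with the $\forall$-property. Even and odd variables play the parts of the old and new variables there, and representatives stand for classes. By \ax{PS}, the relation $\leadsto_x$ on $\W$ depends only on the class of $x$. We understand the connectedness condition of \cite{Ach} as reachability from the root.} We shall count its agents after the next lemma, since the definition of truth makes sense for any number of them. For a substitution $s$, let $v_s$ be the valuation sending $x$ to the representative of $s(x)$.

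\begin{lem}[Truth]\label{lem:truth}
For all formulas $\phi$, all $w\in\W$ and all substitutions $s$,
\[
\M^\Lambda_\Omega,w\models_{v_s}\phi\quad\text{iff}\quad\phi^s\in w.
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:val}, exchanging an occurrence of a term $t$ in an atomic formula with $|t|_w$ does not affect membership in $w$.

\medskip\noindent\textbf{Terms:} We first show $t^{w,v_s}=|t^s|_w$ by induction on $t$. For variables and constants this holds by definition. For $t=f(t_1,\dots,t_k)$, put $d_i=|t_i^s|_w$ and $d=t^{w,v_s}$. The induction hypothesis gives $d=|f(d_1,\dots,d_k)|_w$, so $w$ contains $d=f(d_1,\dots,d_k)$. Exchanging each argument $d_i$ with $t_i^s$ gives $(d=t^s)\in w$, as required.

\medskip\noindent We now use induction on $\phi$, for all $w$ and $s$ simultaneously.

\medskip\noindent\textbf{Atoms:} Put $d_i=|t_i^s|_w=t_i^{w,v_s}$. Then $P(t_1,\dots,t_k)^s\in w$ iff $P(d_1,\dots,d_k)\in w$, that is, iff $(d_1,\dots,d_k)\in\I(P,w)$. Likewise $(t_1=t_2)^s\in w$ iff $d_1\sim d_2$, that is, iff $d_1$ and $d_2$ are the same element of $D$.

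\medskip\noindent\textbf{Connectives:} Membership in $w$ obeys the truth tables.

\medskip\noindent\textbf{Universal:} As $y$ ranges over the variables of the sort of $x$, the valuation $v_{s[x\mapsto y]}$ ranges over all the valuations $v_s[x\mapsto d]$. So by the induction hypothesis, $\forall x\phi$ is true at $w$ under $v_s$ iff $w$ contains every $\phi^{s[x\mapsto y]}$. These are the instances of $(\forall x\phi)^s$, so this holds iff $(\forall x\phi)^s\in w$.

\medskip\noindent\textbf{Modal:} Put $d=|t^s|_w=t^{w,v_s}$. Then
\begin{align*}
K_{t^s}\phi^s\in w\quad&\text{iff}\quad K_d\phi^s\in w\\
&\text{iff}\quad\phi^s\in u\text{ for every $\Lambda$-world }u\supseteq K_d^{-1}w\\
&\text{iff}\quad\M^\Lambda_\Omega,w\models_{v_s}K_t\phi .
\end{align*}
The first step is Lemma \ref{lem:val} for $K_z\phi^s$ with $z$ fresh. The second follows from Lemmas \ref{lem:pre} and \ref{lem:ext}. The third is the induction hypothesis, since these $u$ are exactly the $\R(d)$-successors of $w$.
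\end{proof}

The sentence \ax{N} belongs to $w_\Omega$, so it is true there. Hence $D_{agt}$ has exactly $n$ elements, and $\M^\Lambda_\Omega$ is a model in the sense of Section \ref{sec:sem}.

\begin{thm}[Canonical Class Theorem]\label{thm:main}
Let $\Lambda$ be a normal logic.
\begin{enumerate}
\item[(i)] If $\Lambda$ contains \ax{TI}, it is sound and strongly complete with respect to $M^\Lambda$.
\item[(ii)] Otherwise there is no class of models with respect to which $\Lambda$ is even weakly complete.
\end{enumerate}
\end{thm}

\begin{proof}
(i) If $\Gamma\nvdash_\Lambda\phi$, then $\Omega=\Gamma\cup\{\neg\phi\}$ is consistent. Since $\Omega^e\subseteq w_\Omega$, Lemma \ref{lem:truth} gives $\M^\Lambda_\Omega,w_\Omega\models_{v_e}\Omega$. Thus $\Gamma\not\models_{M^\Lambda}\phi$.

For soundness, a valuation in a canonical model is itself a substitution $s$, and it equals $v_s$. If $\phi\in\Lambda$, then every world contains $\phi^s$ by Lemma \ref{lem:der}(a). So $\phi$ is valid in the model by Lemma \ref{lem:truth}.

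(ii) A formula of the form \ax{TI} that is missing from $\Lambda$ is valid in every model, by Proposition \ref{prop:sound}.
\end{proof}

\begin{cor}
If the language has no constants or function symbols, every normal logic is sound and strongly complete with respect to its canonical class.
\end{cor}

\begin{proof}
All terms are variables, so \ax{TI} is a special case of $\UI$.
\end{proof}

\section{Applications to Classes of Frames}

Consider the following schemas, each paired with a property of relations.
\[
\begin{array}{lll}
\ax{T}&\forall x(K_x\phi\to\phi)&\text{reflexive}\\
\ax{4}&\forall x(K_x\phi\to K_xK_x\phi)&\text{transitive}\\
\ax{5}&\forall x(\neg K_x\neg\phi\to K_x\neg K_x\neg\phi)&\text{Euclidean}
\end{array}
\]

\begin{thm}[Frame Completeness]\label{thm:frames}
Let $X\subseteq\{\ax{T},\ax{4},\ax{5}\}$. The least normal logic containing \ax{TI} and $X$ is sound and strongly complete with respect to the frames in which every $\R(d)$ has the properties paired with $X$. In particular, for empty $X$ this holds with respect to all frames.
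\end{thm}

\begin{proof}
Under a fixed valuation, $K_x$ refers to the same relation at every world. Each schema is therefore valid when the relations have its property, just as in propositional modal logic. Soundness follows by Proposition \ref{prop:sound}.

By Theorem \ref{thm:main}, it remains to check that the canonical relations have these properties. Choosing $x$ not free in $\phi$ and using $\UI$, we see that every world contains each schema of $X$ with the quantifier removed and any $d\in D_{agt}$ as index.

\medskip\noindent\ax{T}: If $K_d\phi\in w$, then $\phi\in w$. So $w\leadsto_d w$.

\medskip\noindent\ax{4}: Let $w\leadsto_d u\leadsto_d u'$ and $K_d\phi\in w$. Then $K_dK_d\phi\in w$, so $K_d\phi\in u$ and $\phi\in u'$. Hence $w\leadsto_d u'$.

\medskip\noindent\ax{5}: Let $w\leadsto_d u$, $w\leadsto_d u'$ and $\phi\notin u'$. Then $\neg K_d\neg\neg\phi\in w$, and by \ax{5} this formula is also in $u$. So the theory $K_d^{-1}u$ omits $\neg\neg\phi$, and therefore $\phi$. Hence $u\leadsto_d u'$.
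\end{proof}

The axiom \ax{N} was used only to count the agents. Both theorems therefore remain true if \ax{N} is deleted and $D_{agt}$ may be any non-empty set, as in \cite{LAR}.

\section{The Original System Revisited}\label{sec:revisited}

It remains to see that case (ii) of Theorem \ref{thm:main} occurs. Like Sawasaki \cite{Saw}, we use a non-standard notion of truth. Part (a) below is a version of his result. Part (b) shows why \ax{TI} has to reach the indices.

\begin{prop}[Independence of Term Instantiation]
Let $c$ be a constant.
\begin{enumerate}
\item[(a)] If $P$ is a unary relation symbol of the sort of $c$, then $\forall zP(z)\to P(c)$ is not in $\KTM$.
\item[(b)] If $c$ has sort $agt$, then $\forall z\neg K_z\bot\to\neg K_c\bot$ is not in the least normal logic containing all formulas of the form \ax{TI} without modal operators.
\end{enumerate}
\end{prop}

\begin{proof}
Change the definition of truth in one place. For (a), declare $P(t)$ false whenever $t$ is not a variable. For (b), declare $K_t\phi$ true whenever $t$ is not a variable.

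Substituting variables for variables does not change which terms are variables. So in both cases \eqref{eq:sub} still holds when a variable is substituted, and $\UI$ and \ax{PS} remain valid. The other axioms and the rules are checked as before; in (b), the cases of \ax{K}, \ax{BF}, \ax{KNI} and \ax{KG} with a non-variable index are trivial. Moreover, in (b) the formulas without modal operators keep their meaning. Thus the logic in question is valid under the changed definition.

Now take a model with one world, in which every $\R(d)$ is reflexive and, for (a), $P$ holds of all elements of its sort. In each case the stated formula has a true antecedent and a false consequent.
\end{proof}

\section{Conclusion}

Over a countable language, a normal two-sorted term-modal logic is complete for some class of models exactly when it contains \ax{TI}. It is then sound and strongly complete for its canonical class. One recursion supplies all the worlds, and \ax{TI} gives each term a value at each of them. With this schema added, the completeness results announced in \cite{Ach} hold, as do those for every combination of \ax{T}, \ax{4} and \ax{5}.

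\end{document}
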